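\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,parskip}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\ma{\mathbf{A}}
\newcommand\mb{\mathbf{B}}
\newcommand\mc{\mathbf{C}}
\newcommand\md{\mathbf{D}}
\newcommand\me{\mathbf{E}}
\newcommand\mi{\mathbf{I}}
\newcommand\mj{\mathbf{J}}
\newcommand\mm{\mathbf{M}}
\newcommand\mo{\mathbf{O}}
\newcommand\mpp{\mathbf{P}}
\newcommand\mx{\mathbf{X}}
\newcommand\ms{\mathbf{\Sigma}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Clustering dynamic networks by mirror distance\\ with logarithmically few vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

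\begin{document}
\maketitle

\begin{abstract}
Dynamic networks can be clustered by their Euclidean mirrors. The existing guarantee separates mirrors at distance $c$ when there are many more than $c^{-2}$ vertices, and it does not improve with longer observation. We show that time can replace almost all of these vertices. Consider random dot product graphs of fixed dimension $d$ with independent edges, whose latent positions have well-conditioned cross products and whose mirrors have an eigengap. No smoothness or stationarity in time is assumed. Then $m$ networks can be clustered exactly from $n=O(\log(1/c)/\log\log(1/c))$ vertices and $T=c^{-4-o(1)}\log m$ time points. Both requirements are optimal in the worst case, already for one-dimensional mirrors. For $d\ge2$, no length of observation compensates for a smaller order of $n$, and for $n=c^{-o(1)}$ the exponent $4$ cannot be reduced. The resolution limit of $n$ vertices is therefore $n^{-\Theta(n)}$. When the vertex trajectories are instead independent copies of a stochastic process and $d\ge2$, we show that $2d$ vertices always identify its Frobenius mirror, and $2d-1$ need not.
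\end{abstract}

\noindent{\it Keywords:} multiple dynamic networks, Euclidean mirror, exact recovery, minimax lower bound

\section{Introduction}

Many studies produce a collection of networks that change over time, and ask which of them change in the same way. The Euclidean mirror of \cite{athreya} makes this question precise. It measures the distance between the latent positions of a network at each pair of time points and represents these distances by a curve in a low-dimensional space. Mirrors and related trajectories have been used to localize changepoints \cite{chen24,chen26} and to attribute changes to vertices \cite{ezoe}. Zheng, Athreya, Zlatic, Clayton and Priebe \cite{zheng} use them for clustering. Their algorithm, DNCMD, embeds every snapshot, estimates one mirror per network, and clusters the estimates. For dense networks whose mirrors have size of order one, they prove exact recovery when the distance $c$ between mirrors of different clusters satisfies $c\gg n^{-1/2}$, where $n$ is the number of vertices.

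Neural circuits show why one would like a different kind of guarantee. The connectome data in \cite{zheng} have $n=140$ vertices and $T=160$ time points. An experimenter can record for longer, but cannot add neurons. Yet Remark~3 of \cite{zheng} points out that the error bound there gains nothing from a larger $T$. The obstacle is that each snapshot brings new latent positions and only one noisy view of them. Averaging over time reduces variance but leaves the bias, as in the incidental parameter problem \cite{neyman}. Tests for samples of graphs \cite{ghosh} and information bounds for parametric dynamics \cite{dalla} avoid this difficulty because their snapshots share parameters. Here no two snapshots need have the same probability matrix, even within a cluster.

In this paper we determine how far time can substitute for size. Put
\[
n_\star(c):=\frac{\log(1/c)}{\log\log(1/c)}.
\]
We work with the deterministic model of \cite{zheng}, with fixed latent dimension $d$, independent edges, and the conditioning and eigengap assumptions (A1) and (A2) below. We prove that exact recovery is possible with high probability when
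\[
n\ge C\,n_\star(c)\qquad\text{and}\qquad T\ge c^{-4-o(1)}\log m .
\]
This is an exponential reduction in the number of vertices. We also prove matching lower bounds, for one-dimensional mirrors and sufficiently small constants in (A1) and (A2). If $d\ge2$ and $n$ is a small multiple of $n_\star(c)$, every method fails for every $T$. Moreover every method needs $T\gtrsim(nc)^{-4}\log m$. In particular, a bounded number of time points requires $n\gtrsim1/c$, so the reduction is due to time. For random latent positions and $d\ge2$, we find that the number of vertices needed to identify the Frobenius version of the mirror is exactly $2d$.

Our algorithm estimates neither latent positions nor mirrors. If each edge could be resampled at will, a squared Procrustes distance could be estimated with bias $c^{3}$ from $O(\log(1/c))$ edges. The main step is to show that a single random dot product graph on $O(n_\star(c))$ vertices can imitate this experiment, provided that we allow weights of either sign.

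Several ingredients are borrowed. Cycle counts estimate spectral moments in \cite{kong}, and moments are used to estimate Procrustes distances in \cite{pospisil}. Taylor expansions with independent factors appear in \cite{koltchinskii}, and the simulation of analytic functions from coin tosses in \cite{nacu}. The determinantal identity behind our resampling is standard in algebraic matrix completion \cite{kiraly}. The lower bounds use moment matching \cite{lepski,tian} and the second moment method \cite{ingster}. The closest analogue of our resolution limit that we know is the exponential shrinking of identified sets in panel data \cite{cherno}. For dynamic block models, sufficient numbers of vertices for identifiability are given in \cite{becker}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:thm} states the upper and lower bounds, and Section~\ref{sec:random} treats random latent positions. Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

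\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\mathcal O_d$ is the orthogonal group. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and entrywise maximum norms. Eigenvalues $\lambda_k(\cdot)$ and singular values $\sigma_k(\cdot)$ are in decreasing order, and $\adj$ is the adjugate. For tuples $I,I'$ of vertices, $\mx_I$ and $\ma_{I,I'}$ are the corresponding submatrices. Unless stated otherwise, $C$ and the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the number $\sigma$ in (A1). The value of $C$ may change from line to line.

\section{Model}\label{sec:model}

We observe adjacency matrices $\{\ma^{(i)}_t\}_{i\in[m],t\in[T]}$ of $m$ dynamic networks on $n$ vertices.

\begin{definition}[Random dot product graph]
Let $\mx\in\R^{n\times d}$ have rows $\mathbf x_1,\dots,\mathbf x_n$, and let all entries of $\mpp=\mx\mx^\top$ lie in $[0,1]$. We write $\ma\sim\mathrm{RDPG}(\mx)$ if $\ma$ is symmetric with zero diagonal and the $\ma_{u,v}$, $u<v$, are independent Bernoulli$(\mpp_{u,v})$ variables.
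\end{definition}

We assume that $\ma^{(i)}_t\sim\mathrm{RDPG}(\mx^{(i)}_t)$ independently over $i$ and $t$, where the $\mx^{(i)}_t$ are deterministic. Following \cite{zheng}, the distance matrix of a network $\{\mx_t\}$ is given by
\begin{equation}\label{eq:D}
\md_{s,t}^2:=\frac1n\min_{\mo\in\mathcal O_d}\|\mx_s\mo-\mx_t\|_F^2
=\frac1n\big(\tr\mpp_s+\tr\mpp_t-2\|\mx_s^\top\mx_t\|_*\big).
\end{equation}

\begin{definition}[Mirror and mirror distance]
Let $\mj=\mi-\mathbf{11}^\top/T$ and $\mb=-\frac12\mj\md^{\circ2}\mj$, where $\md^{\circ2}$ is the entrywise square. The mirror $\mm\in\R^{T\times r}$ has as columns the $r$ leading unit eigenvectors of $\mb$, scaled by the square roots of their eigenvalues. The mirror distance between networks $i$ and $j$ is
\[
\md^\star_{i,j}:=T^{-1/2}\min_{\mo\in\mathcal O_r}\|\mm^{(i)}\mo-\mm^{(j)}\|_F .
\]
\end{definition}

The networks have labels $Y_i\in[K]$. As in \cite{zheng}, we say that the clusters have separation $c$ if
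\begin{equation}\label{eq:sep}
\md^{(i)}=\md^{(j)}\ \text{ when }Y_i=Y_j,\qquad \md^\star_{i,j}\ge c\ \text{ when }Y_i\ne Y_j .
\end{equation}
We use two conditions, with fixed constants $\sigma,\gamma\in(0,1]$.
\begin{itemize}
\item[(A1)] $\sigma_d(\mx_s^{(i)\top}\mx_t^{(i)})\ge\sigma n$ for all $i\in[m]$ and $s,t\in[T]$, including $s=t$.
\item[(A2)] $\lambda_r(\mb^{(i)})-\max\{\lambda_{r+1}(\mb^{(i)}),0\}\ge\gamma T$ for all $i\in[m]$.
\end{itemize}
Condition (A1) is the dense case of the bound used in the proof of Theorem~3 of \cite{zheng}. Sparse graphs are discussed in Remark~\ref{rm:sparse}. Condition (A2) makes the mirror stable, but does not require the remaining eigenvalues of $\mb^{(i)}$ to be negligible. In the upper bound it serves only to compare $\md^\star_{i,j}$ with
\[
\Delta_{i,j}:=T^{-1}\|(\md^{(i)})^{\circ2}-(\md^{(j)})^{\circ2}\|_F .
\]

\section{Algorithm}\label{sec:alg}

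Given a target resolution $\delta$, the algorithm decides for each pair of networks whether $\Delta_{i,j}=0$ or $\Delta_{i,j}\ge\delta$. Its parameters are
\begin{equation}\label{eq:par}
R=\lceil3\log_2(1/\delta)\rceil,\qquad L=\lceil C_1n_\star(\delta)\rceil,\qquad \Lambda=e^{C_2L},\qquad \varepsilon=\delta^2/\Lambda .
\end{equation}
The constants $C_1,C_2$, and $\varrho,M_0,M_1$ below, depend only on $(d,\sigma)$ and are fixed in the proofs.

We begin with an experiment that cannot be carried out directly.

\begin{definition}[Ideal answers]
A query to a snapshot is a pair $(u,v)\in[n]^2$. Its ideal answer is a random variable $\xi\in\{-2,2\}$ with $\PP_*(\xi=x)=\frac12(1+x\mpp_{u,v}/4)$, so that $\E_*\xi=\mpp_{u,v}$. Ideal answers are independent given the queries, even when a pair is repeated. Loops $(u,u)$ are allowed.
\end{definition}

Fix a network and two times $s\ne t$. Let $\lambda_1,\dots,\lambda_d\in[\sigma^2,1]$ be the squared singular values of $\mx_s^\top\mx_t/n$. To sample an \emph{$l$-cycle}, draw independent uniform vertices $u_1,\dots,u_{2l}$. Query $(u_1,u_2),(u_3,u_4),\dots$ at time $s$ and $(u_2,u_3),\dots,(u_{2l},u_1)$ at time $t$, and multiply the answers. With ideal answers the product has mean
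\[
p_l:=n^{-2l}\tr\big[(\mpp_s\mpp_t)^l\big]=\sum_{k=1}^d\lambda_k^l .
\]
By Newton's identities, $p=(p_1,\dots,p_d)$ determines $N(p):=\sum_k\sqrt{\lambda_k}=\|\mx_s^\top\mx_t\|_*/n$. Let $\mathcal P$ be the compact set of vectors $p$ arising from $[\sigma^2,1]^d$. The function $N$ is holomorphic near $\mathcal P$, and we write $N_\alpha(y)$ for its Taylor coefficients at $y$.

\begin{definition}[Cycle estimator]\label{def:cycle}
Estimate each $p_l$ by the mean of $M_0R$ $l$-cycles. Round the resulting vector to the nearest point $\hat p$ of a fixed finite $\varrho/16$-net of $\mathcal P$, in the maximum norm. For $l\in[d]$ and $j\in[R]$, let $Z_{l,j}$ be the mean of $M_1$ further $l$-cycles. Let $\xi_s,\xi_t$ be the answers to one uniformly random loop at each of the two times. Set
\[
\hat N:=\sum_{\alpha\in\{0,\dots,R\}^d}N_\alpha(\hat p)\prod_{l=1}^d\prod_{j=1}^{\alpha_l}(Z_{l,j}-\hat p_l),\qquad
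\Psi:=\xi_s+\xi_t-2\hat N .
\]
\end{definition}

An observed graph contains no loops and only one copy of each edge, and repetitions are frequent when $n$ is small. We answer such queries by a detour through other vertices. For any two $d$-tuples $I,I'$ we have $\adj(\mx_I\mx_{I'}^\top)=\adj(\mx_{I'}^\top)\adj(\mx_I)$, and hence
\begin{equation}\label{eq:detour}
\mpp_{u,I'}\adj(\mpp_{I,I'})\,\mpp_{I,v}=\det(\mpp_{I,I'})\,\mpp_{u,v}.
\end{equation}
We cannot divide by the unknown determinant. Instead we attach the same determinant whether or not a detour is taken, and multiply by two more determinants so that the resulting factor is a square.

\begin{definition}[Signed resampling]\label{def:res}
A gadget is a triple $(I_1,I_2,I_3)$ of $d$-tuples. Given $\ma$ and a list of queries, draw $5L$ gadgets on $15dL$ distinct vertices, uniformly and independently of everything else.

A query is blocked if it is a loop, repeats an earlier unordered pair, or has both endpoints in one gadget. The list is admissible if at most $L$ queries are blocked and each vertex occurs in at most $L$ queries. If it is not admissible, return $W=0$ and arbitrary answers. Otherwise proceed as follows.
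\begin{enumerate}
\item Answer each unblocked query $(u,v)$ by $x\in\{-2,2\}$ with probability $\frac12(1+x\ma_{u,v}/4)$. Answer each blocked query by a uniform element of $\{-2,2\}$. All these draws are independent.
\item Give each blocked query $(u,v)$ the first unused gadget that contains no endpoint of any blocked query and no vertex paired with $u$ or $v$ by a query.
\item Let $W$ be the product over all gadgets of $\det(\ma_{I_1,I_2})\det(\ma_{I_2,I_3})\det(\ma_{I_3,I_1})$, with one change. In the gadget given to a query $(u,v)$ with answer $\xi$, replace the first determinant by
\[
\det(\ma_{I_1,I_2})+\frac\xi4\,\ma_{u,I_2}\adj(\ma_{I_1,I_2})\,\ma_{I_1,v}.
\]
\end{enumerate}
\end{definition}

Algorithm~\ref{alg} combines the two constructions. For each $(i,j,s,t)$ it reads $O(\log(1/\delta))$ adjacency entries. In total it uses $m^2T^2(\log(1/\delta))^{O(1)}$ arithmetic operations, whatever the value of $n$. It needs no correspondence between the vertices of different networks.

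\begin{algorithm}[htbp]
\caption{Dynamic Network Clustering through Signed Resampling (DNCSR)}\label{alg}
\KwIn{$\{\ma^{(i)}_t\}_{i\in[m],t\in[T]}$; the dimension $d$; the constant $\sigma$; a resolution $\delta$.}
\textbf{Step 1: Comparing two networks at two time points}\;
\For{all $i<j$ and $s<t$}{
Draw the queries for two independent cycle estimators in each of the networks $i,j$ at times $s,t$\;
In each of the four snapshots, answer all its queries by one run of signed resampling\;
Compute $\Theta=(\Psi^{(i)}_1-\Psi^{(j)}_1)(\Psi^{(i)}_2-\Psi^{(j)}_2)$ and $H^{i,j}_{s,t}=W^{(i)}_sW^{(i)}_tW^{(j)}_sW^{(j)}_t\,\Theta$\;
Let $\bar H^{i,j}_{s,t}$ be the point of $[-8\Lambda/\varepsilon,8\Lambda/\varepsilon]$ nearest to $H^{i,j}_{s,t}$\;
}
\textbf{Step 2: Clustering}\;
Compute $S_{i,j}=2T^{-2}\sum_{s<t}\bar H^{i,j}_{s,t}$, and link $i$ and $j$ when $S_{i,j}<\varepsilon/2$\;
\KwOut{The connected components.}
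\end{algorithm}

\section{Theoretical Results}\label{sec:thm}

Our main results are Theorem~\ref{thm:upper}, on exact recovery by DNCSR, and the matching lower bounds of Theorem~\ref{thm:lower}. The first rests on Theorems~\ref{thm:res} and~\ref{thm:pair}, which concern one snapshot and one pair of time points.

\begin{theorem}\label{thm:res}
Let $\ma\sim\mathrm{RDPG}(\mx)$, where $\lambda_d(\mx^\top\mx)\ge\sigma n$ and $n\ge30dL/\sigma$. Let $w:=\prod_I\det(\mx_I)^2$, the product running over the $15L$ tuples in the gadgets. Given the gadgets and an admissible list of queries, signed resampling is well defined, and its vector of answers $\xi$ satisfies
\[
\E[W\mathbf 1\{\xi=x\}]=w\,\PP_*(\xi=x),\qquad \E[W^2\mathbf 1\{\xi=x\}]\le C^L\,\PP_*(\xi=x)
\]
for every $x$. Moreover $0\le w\le1$, and the mean of $w$ over the gadgets is at least $(\sigma/2)^{15dL}$.
\end{theorem}

Thus one graph reproduces the ideal experiment up to a nonnegative factor that does not depend on the queries. This factor is unknown and changes with time. It does little harm because it will multiply a square that vanishes within clusters.

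\begin{theorem}\label{thm:pair}
The constants in Section~\ref{sec:alg} and a constant $\delta_0=\delta_0(d,\sigma)>0$ can be chosen so that the following holds. Suppose that (A1) holds, $\delta\le\delta_0$ and $n\ge30dL/\sigma$. For all $i<j$ and $s<t$ there is a number $\bar w^{i,j}_{s,t}\in[\Lambda^{-1},1]$ such that
\[
\Big|\E H^{i,j}_{s,t}-\bar w^{i,j}_{s,t}\big[(\md^{(i)}_{s,t})^2-(\md^{(j)}_{s,t})^2\big]^2\Big|\le\frac\varepsilon8,\qquad \E\big[(H^{i,j}_{s,t})^2\big]\le\Lambda .
\]
\end{theorem}

The bias is now below the scale of the signal, and the variance can be averaged away over time.

\begin{theorem}\label{thm:upper}
There are $C,\delta_0>0$, depending only on $(d,\sigma)$, with the following property. Suppose that (A1) holds, that $\Delta_{i,j}=0$ when $Y_i=Y_j$, and that $\Delta_{i,j}\ge\delta$ otherwise, where $\delta\le\delta_0$. If $\beta\in(0,1)$ and
\begin{equation}\label{eq:nT}
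n\ge C\,n_\star(\delta),\qquad T\ge\delta^{-4-C/\log\log(1/\delta)}\log(m/\beta),
\end{equation}
then DNCSR recovers the clusters exactly with probability at least $1-\beta$.

Under (A2) we have $\md^\star_{i,j}\le3\gamma^{-3/2}\Delta_{i,j}$. Hence, under (A1), (A2) and Eq.~\eqref{eq:sep}, DNCSR with $\delta=\gamma^{3/2}c/3$ has the same guarantee with $c$ in place of $\delta$ in Eq.~\eqref{eq:nT}, the constants now depending also on $\gamma$.
\end{theorem}

The number and sizes of the clusters are unrestricted and need not be known. We next show that neither requirement in Eq.~\eqref{eq:nT} can be substantially weakened.

\begin{theorem}\label{thm:lower}
For each $d$ there is $c_0>0$ with the following property. Let $r=1$, $\sigma,\gamma,c\le c_0$, $n\ge4d$, $m\ge4$ and $T\ge2$. Suppose that either
\begin{itemize}
\item[(a)] $T\le c_0(nc)^{-4}\log m$, or
\item[(b)] $d\ge2$ and $n\le c_0\,n_\star(c)$.
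\end{itemize}
Then for every clustering procedure, even one that is given $K$, there are latent positions satisfying (A1), (A2) and Eq.~\eqref{eq:sep} for which it fails with probability at least $1/4$.
\end{theorem}

Fix $d\ge2$, $r=1$, $m\ge4$ and $\sigma,\gamma\le c_0$. Let $c_\infty(n)$ be the infimum of the separations at which, for some $T\ge2$, some procedure has worst-case failure probability below $1/4$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c_\infty(n)=\exp\{-\Theta(n\log n)\}\qquad(n\to\infty).
\]
The two proofs explain this scale in different ways. In the upper bound, a graph has room for order $n$ detours, and a query needs a detour with probability polynomially small in $n$. In the lower bound, a vertex enters the likelihood through a polynomial of degree less than $n$, while its effect on $\mx_s^\top\mx_t/n$ is of order $1/n$.

\begin{remark}[Sparse graphs]\label{rm:sparse}
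The required number of vertices does not depend on sparsity. Suppose that we observe $\mathrm{RDPG}(\sqrt\rho\,\mx^{(i)}_t)$ for a known $\rho\in(0,1]$, with $\mx^{(i)}_t$ as in Theorem~\ref{thm:upper}. Each $\bar H^{i,j}_{s,t}$ reads $O(\log(1/\delta))$ entries $\ma_e$ at positions that do not depend on the data. Evaluate it on independent fair bits $b_e$ instead, and multiply by $\prod_e2\{b_e\ma_e/\rho+(1-b_e)(1-\ma_e/\rho)\}$. The result has the same mean as in the dense model and is bounded by $(2/\rho)^{C\log(1/\delta)}$. The proof of Theorem~\ref{thm:upper} then applies with the same condition on $n$ and with $T\ge(2/\rho)^{C\log(1/\delta)}\log(m/\beta)$.
\end{remark}

\subsection{Theoretical results for random latent positions}\label{sec:random}

Now let the trajectories of the vertices be independent copies of a process $\{X_t\}$ in $\R^d$, such that inner products of points in the support of each $X_t$ lie in $[0,1]$. Edges are independent given the trajectories. Put $\ms_t=\E[X_tX_t^\top]$ and $\mc_{s,t}=\E[X_sX_t^\top]$. As $n\to\infty$, Eq.~\eqref{eq:D} converges almost surely to
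\[
\breve\md_{s,t}^2:=\min_{\mo\in\mathcal O_d}\E\|\mo X_s-X_t\|^2=\tr\ms_s+\tr\ms_t-2\|\mc_{s,t}\|_* .
\]
We call the mirror of $\breve\md$ the Frobenius mirror. The population distance in \cite{athreya} and in Section~4.1 of \cite{zheng} uses a spectral norm in place of the trace, and we do not treat that version.

\begin{theorem}\label{thm:random}
Let $d\ge2$.
\begin{itemize}
\item[(a)] If $n\ge2d$, the law of the dynamic network on $n$ vertices determines $\breve\md$.
\item[(b)] If $n\le2d-1$, there are two processes with $T=2$, and with nonsingular $\ms_1,\ms_2,\mc_{1,2}$, whose networks have the same law and whose Frobenius mirrors are at positive distance.
\item[(c)] Suppose that the periods $(X_{kT+1},\dots,X_{kT+T})$, $k\ge0$, form a stationary mixing sequence. Then the matrix $\breve\md$ of one period has a strongly consistent estimator based on one network with $2d$ vertices, as the number of periods grows.
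\end{itemize}
\end{theorem}

By (c), finitely many such periodic networks with $K$ distinct matrices $\breve\md$ are eventually clustered exactly, almost surely, by single linkage with $K$ clusters. This holds with $2d$ vertices however small the separation is. Repeating the processes in (b) independently shows that $2d-1$ vertices do not suffice.

\section{Conclusion and Discussion}\label{sec:disc}

Under (A1) and (A2), a long record allows dynamic networks to be clustered at separation $c$ with $O(n_\star(c))$ vertices. For $d\ge2$ this order is optimal in the worst case. The price is a record of length $c^{-4+o(1)}\log m$, which no method can avoid at that size.

These are results about what the data can reveal. The constants in DNCSR are large and grow at least exponentially with $d$, and we have not tested it on data. Our lower bound on $n$ uses rotations of the latent space, so it leaves the case $d=1$ open. We have also not treated singular cross products $\mx_s^\top\mx_t$, where the Procrustes distance is not analytic, or edges that are dependent over time given the latent positions. Finally, Theorem~\ref{thm:res} makes no reference to mirrors, and may be useful for other nonlinear functionals of many small graphs.

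\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:res}}

Consider a blocked query $(u,v)$. At most $2L$ gadgets contain an endpoint of a blocked query, at most $2L$ contain a vertex paired with $u$ or $v$, and at most $L-1$ have been used. So one of the $5L$ gadgets is available.

The procedure reads three kinds of entries of $\ma$: unblocked queries, pairs joining two tuples of one gadget, and the detour pairs in $\ma_{u,I_2}$ and $\ma_{I_1,v}$. We claim that these are distinct off-diagonal pairs. For the first two kinds this follows from the definition of a blocked query. A detour pair is not a query, by the choice of its gadget. Its endpoint $u$ or $v$ lies in no used gadget, while its other endpoint lies in a used gadget. It is therefore not contained in a gadget, and the latter endpoint determines the blocked query and the entry that it represents. This proves the claim, also when $u=v$.

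Fix $x$, and condition on the blocked answers being those in $x$. The gadget factors and the unblocked answers then depend on disjoint sets of independent entries, and each factor is multilinear in its entries. So we may replace $\ma$ by $\mpp$ when taking expectations. Since $\det(\mpp_{I,I'})=\det(\mx_I)\det(\mx_{I'})$, an unused gadget contributes
\[
\big(\det\mx_{I_1}\det\mx_{I_2}\det\mx_{I_3}\big)^2 .
\]
By Eq.~\eqref{eq:detour}, the gadget of a query $q=(u,v)$ contributes the same square times $1+x_q\mpp_{u,v}/4$, and the answer $x_q$ has probability $1/2$. An unblocked query contributes $\frac12(1+x_q\mpp_{u,v}/4)$. The product of these terms is $w\,\PP_*(\xi=x)$.

Each gadget factor has modulus at most $(d+1)(d!)^3$, so $|W|\le C^L$. Each value of an ideal answer has probability at least $1/4$, so $\PP(\xi=x)\le2^L\PP_*(\xi=x)$. This gives the second bound.

The rows of $\mx$ have norm at most one, so $w\le1$ by Hadamard's inequality. Reveal the tuples one at a time, and let $U$ be the set of vertices not yet drawn. At most $15dL\le\sigma n/2$ rows have been removed, so $\lambda_d(\mx_U^\top\mx_U)\ge\sigma n/2$. By the Cauchy--Binet formula, the next tuple $I$ satisfies
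\[
\E[\det(\mx_I)^2\mid\text{earlier tuples}]=\det(\mx_U^\top\mx_U)\Big/\binom{|U|}{d}\ge(\sigma/2)^d .
\]
Iterating over the $15L$ tuples completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pair}}

Fix $\varrho,M_0,M_1$ as in Lemma~\ref{lem:ideal}, and then $C_1$ as in Lemma~\ref{lem:adm}. We drop the indices and write $\Phi=(\md^{(i)}_{s,t})^2-(\md^{(j)}_{s,t})^2$, so that $|\Phi|\le2$. With ideal answers the four cycle estimators are independent. Since $2^{-R}\le\delta^3$, Lemma~\ref{lem:ideal} gives
\[
|\E_*\Theta-\Phi^2|\le C\delta^3,\qquad\E_*\Theta^2\le C .
\]
Let $\mathcal G$ be the event that all four lists are admissible, and let $w_4$ be the product of the four weights $w$. Given the queries and the gadgets, the four runs of signed resampling are independent. Theorem~\ref{thm:res} therefore yields
\[
\E H=\E\big[w_4\mathbf 1_{\mathcal G}\,\E_*(\Theta\mid\text{queries})\big],\qquad \E H^2\le C^{4L}\,\E_*\Theta^2 .
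\]
Put $\bar w=\E w_4\in[(\sigma/2)^{60dL},1]$. The weight $w_4\in[0,1]$ is independent of the queries. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:adm},
\[
|\E H-\bar w\,\E_*\Theta|\le\PP(\mathcal G^c)^{1/2}(\E_*\Theta^2)^{1/2}\le C\delta^3 .
\]
Choose $C_2$ so large that $\bar w\ge\Lambda^{-1}$ and $\E H^2\le\Lambda$. As $\delta\to0$ we have $\Lambda=\delta^{-o(1)}$. The total bias $C\delta^3$ is therefore at most $\delta^2/(8\Lambda)$ once $\delta_0$ is small enough.\hfill$\square$

\begin{lemma}\label{lem:ideal}
There are $\varrho,M_0,M_1$, depending only on $(d,\sigma)$, such that under (A1) the cycle estimator satisfies $|\E_*\Psi-\md_{s,t}^2|\le C2^{-R}$ and $\E_*\Psi^2\le C$ for every $R\ge1$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C^d$, let $\chi_z$ be the monic polynomial of degree $d$ whose roots have power sums $z_1,\dots,z_d$. Its coefficients are polynomials in $z$. By compactness and continuity of roots, there is $\varrho\in(0,1)$ such that all roots lie in $\{\operatorname{Re}\lambda>0,\ |\lambda|<4\}$ whenever $z$ is within distance $\varrho$ of $\mathcal P$ in the maximum norm. On this set
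\[
N(z)=\frac1{2\pi\mathrm i}\oint\sqrt\lambda\,\frac{\chi_z'(\lambda)}{\chi_z(\lambda)}\,d\lambda,
\]
with a contour around the roots in the right half-plane, is holomorphic and bounded by $2d$. Cauchy's estimates give $|N_\alpha(y)|\le2d\varrho^{-|\alpha|}$ for $y\in\mathcal P$.

Each cycle is bounded by $4^d$. Take $M_1\ge8\cdot16^d/\varrho^2$, and condition on a value of $\hat p$ with $\|\hat p-p\|_{\max}\le\varrho/4$. The factors $Z_{l,j}-\hat p_l$ are then independent, with mean $p_l-\hat p_l$ and second moment at most $\varrho^2/4$. So the conditional mean of $\hat N$ is a partial sum of the Taylor series for $N(p)$, and
\[
|\E_*(\hat N\mid\hat p)-N(p)|\le2d\sum_{\alpha\notin\{0,\dots,R\}^d}4^{-|\alpha|}\le C4^{-R},\qquad
\E_*(\hat N^2\mid\hat p)^{1/2}\le2d\sum_\alpha2^{-|\alpha|}\le C .
\]
For every $\hat p$ we have $|\hat N|\le C_3^R$, where $C_3\ge1$ does not depend on $M_0$. If the unrounded estimate is within $\varrho/16$ of $p$, then $\|\hat p-p\|_{\max}\le\varrho/4$. By Hoeffding's inequality this fails with probability at most $2d\exp\{-M_0R\varrho^2/(512\cdot16^d)\}$, which is at most $2d(2C_3^2)^{-R}$ for large $M_0$. This event adds at most $C2^{-R}$ to the bias and to the second moment. Finally, $\xi_s$ and $\xi_t$ are bounded with means $\tr\mpp_s/n$ and $\tr\mpp_t/n$. The lemma follows from Eq.~\eqref{eq:D}.
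\end{proof}

\begin{lemma}\label{lem:adm}
If $C_1$ is large enough, $\delta$ is small enough and $n\ge30dL/\sigma$, then each list in Algorithm~\ref{alg} is admissible with probability at least $1-\delta^6$.
\end{lemma}

\begin{proof}
Let $\ell=\log(1/\delta)$. The queries that a cycle makes to one snapshot use each of $u_1,\dots,u_{2l}$ exactly once. A list therefore consists of two loops and $Q\le C\ell$ independent uniform elements of $[n]^2$, where $C$ does not depend on $C_1$. Take $C_1\ge1$, so that $n\ge\ell/\log\ell$. Given the gadgets and the earlier queries, a uniform query is blocked with probability at most
\[
\frac1n+\frac{2Q}{n^2}+\frac{3d}n\le\ell^{-1/2}
\]
for large $\ell$. If the list is not admissible, then $L-1$ of the uniform queries are blocked, or $L-1$ of them contain a common vertex. A union bound over subsets of queries bounds the probability of this by
\[
2^Q\ell^{-(L-1)/2}+n2^Q(2/n)^{L-1}\le3\ell\,2^Q\ell^{-L/2}\le3\ell\,2^{C\ell}e^{-C_1\ell/2}.
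\]
This is at most $e^{-6\ell}$ for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For large $C$, Eq.~\eqref{eq:nT} implies $n\ge30dL/\sigma$. Fix $i<j$ and let $b=8\Lambda/\varepsilon$. Truncation changes the mean of $H_{s,t}$ by at most $\E H_{s,t}^2/b\le\varepsilon/8$. Since $\Delta_{i,j}^2=2T^{-2}\sum_{s<t}\Phi_{s,t}^2$, Theorem~\ref{thm:pair} gives
\[
\E S_{i,j}\le\frac\varepsilon4\ \text{ if }Y_i=Y_j,\qquad
\E S_{i,j}\ge\frac{\delta^2}\Lambda-\frac\varepsilon4=\frac{3\varepsilon}4\ \text{ if }Y_i\ne Y_j .
\]
Following \cite{hoeffding}, write $S_{i,j}-\E S_{i,j}$ as the average over $a\in[T]$ of
\[
V_a:=\frac2T\sum_{s<t,\ s+t\equiv a\ (\mathrm{mod}\ T)}(\bar H_{s,t}-\E\bar H_{s,t}).
\]
The pairs in one sum are disjoint. So $V_a$ has at most $T/2$ summands, and they are independent. Use Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$. For $4b|\theta|\le T$ we obtain
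\[
\E e^{\theta(S_{i,j}-\E S_{i,j})}\le\max_a\E e^{\theta V_a}\le\exp(2\theta^2\Lambda/T).
\]
Taking $\theta=\pm T\varepsilon/(32\Lambda)$ gives $\PP(|S_{i,j}-\E S_{i,j}|\ge\varepsilon/4)\le2\exp\{-T\varepsilon^2/(200\Lambda)\}$. Hence all pairs are classified correctly except with probability
\[
m^2\exp\{-T\delta^4/(200\Lambda^3)\}.
\]
Since $400\Lambda^3\le\delta^{-C/\log\log(1/\delta)}$ for large $C$, this is at most $\beta$. The statement about mirrors follows from Lemma~\ref{lem:mirror}.\hfill$\square$

\begin{lemma}\label{lem:mirror}
Under (A2), $\md^\star_{i,j}\le3\gamma^{-3/2}\Delta_{i,j}$.
\end{lemma}

\begin{proof}
Write $\mb,\mb'$ for the two matrices and $\Pi,\Pi'$ for the projections onto their leading $r$ eigenvectors. We have $\|\mb-\mb'\|_F\le T\Delta_{i,j}/2$. Also $\|\mb\|\le T$, because squared distances are at most $2$. Theorem~2 of \cite{yu} gives
\[
\|\Pi-\Pi'\|_F\le\frac{2^{3/2}\|\mb-\mb'\|_F}{\lambda_r(\mb)-\lambda_{r+1}(\mb)}\le\frac{\sqrt2\,\Delta_{i,j}}\gamma .
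\]
Hence $\|\mm\mm^\top-\mm'\mm'^\top\|_F=\|\mb\Pi-\mb'\Pi'\|_F\le2T\Delta_{i,j}/\gamma$. Lemma~5.4 of \cite{tu} states that
\[
\min_{\mo\in\mathcal O_r}\|\mm\mo-\mm'\|_F^2\le\frac{\|\mm\mm^\top-\mm'\mm'^\top\|_F^2}{2(\sqrt2-1)\,\sigma_r^2(\mm)} .
\]
The claim follows from $\sigma_r^2(\mm)\ge\gamma T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof all constants depend only on $d$. Split the vertices into $d$ blocks of size at least $\lfloor n/d\rfloor\ge\max\{4,n/(2d)\}$. Call the first $\lfloor T/2\rfloor$ time points \emph{early} and the others \emph{late}. Let $z$ be the centered indicator vector of the early times, so that $|z_t|\ge1/3$ and $\|z\|^2\ge2T/9$.

\textbf{Part (a).} Let $\mathbf Z\in\{0,1\}^{n\times d}$ be the block membership matrix and take $\mx_t=\sqrt{q_t}\,\mathbf Z$. Then $\md_{s,t}=|\sqrt{q_s}-\sqrt{q_t}|$, and the mirror is the centered vector $(\sqrt{q_t})_t$.

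A \emph{reference} network has $q_t=q^0_t$, equal to $1/4$ at early times and $9/16$ at late times. A \emph{perturbed} network has $q_t=q_t^0+3c\,\omega_t$. Here the $\omega_{2k-1}=-\omega_{2k}$, $k\le\lfloor T/2\rfloor$, are independent uniform signs, and $\omega_T=0$ if $T$ is odd. Both networks satisfy (A1) and (A2) when $c_0$ is small.

At times $2k-1$ and $2k$, the differences $\sqrt{q_t}-\sqrt{q_t^0}$ have opposite signs and moduli in $[3c/2,6c]$. After any centering their squares add up to at least $9c^2/2$. The two mirrors thus satisfy $\|\mm-\mm'\|_F^2\ge3c^2T/2$. Also $\|\mm+\mm'\|_F\ge\|z\|/2-6c\sqrt T\ge c\sqrt T$. Their mirror distance is therefore at least $c$.

Let $\PP_0$ be the law of $m$ reference networks. Let $\PP_i$ be the law when only network $i$ is perturbed, averaged over the signs, and put $\mathcal L_i=d\PP_i/d\PP_0$. These $m$ alternatives have distinct partitions, each with $K=2$. Let $\omega'$ be an independent copy of $\omega$, and let $n_e\le n^2$ be the number of pairs within blocks. Then
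\[
\E_0\mathcal L_i^2=\E\prod_t\Big(1+\frac{9c^2\omega_t\omega'_t}{q_t^0(1-q_t^0)}\Big)^{n_e}
\le\cosh(Cn^2c^2)^{T/2}\le e^{CTn^4c^4}\le m^{1/4}
\]
for small $c_0$. Let $\mathcal E_i$ be the event that the procedure returns the $i$th partition. These events are disjoint, so
\[
\frac1m\sum_i\PP_i(\mathcal E_i)\le\frac{m^{1/8}}m\sum_i\PP_0(\mathcal E_i)^{1/2}\le m^{-3/8}<\frac34 .
\]

\textbf{Part (b).} We move four vertices along a hyperbola. Two networks will have equal distances on one branch and unequal distances on the other. The likelihood is a polynomial of low degree, and cannot detect a small mass on the second branch.

\emph{Step 1: the configurations.} Vertices in a block $k\ge3$ stay at half the $k$th coordinate vector and contribute nothing to distances. Blocks $1$ and $2$ use the first two coordinates, which we identify with $\mathbb C$. Their positions then form a complex vector. A real $2\times2$ matrix $\mc$ with positive determinant has $\|\mc\|_*^2=(\mc_{11}+\mc_{22})^2+(\mc_{12}-\mc_{21})^2$. Hence two configurations $x,x'$ whose real cross product has positive determinant are at squared distance
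\begin{equation}\label{eq:complex}
n^{-1}\big(\|x\|^2+\|x'\|^2-2|\langle x,x'\rangle|\big),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Hermitian inner product.

Let $g$ equal $(2+\mathrm i)/8$ on block $1$ and $(1+2\mathrm i)/8$ on block $2$, and put $G=\|g\|^2\asymp n$. Place vertices $1,\dots,4$ in block $1$. Let $v_1=(e_1-e_2)/\sqrt2$ and $v_2=(e_3-e_4)/\sqrt2$, where $e_u$ is the indicator of vertex $u$. Then $g,v_1,v_2$ are orthogonal. Let $\eta>0$ be a small constant depending on $d$, and let $\kappa\in\{2,5/2\}$. Define
\[
x^*=\kappa(g+\mathrm i\eta v_1),\qquad y^*=(\kappa+\eta^2/G)(g+\mathrm i\eta v_1),\qquad
b_0=-\frac{\|y^*\|^2-\|x^*\|^2+\eta^2}{2\eta}.
\]
Note that $b_0=O(\eta)$. For $\zeta\in[1,1+\eta^2/n]\cup\{-1\}$, put $h=(\zeta+\zeta^{-1})/2$ and
\[
x(\zeta)=g+\frac{G(\zeta-\zeta^{-1})}{2\eta}\,v_1+(b_0+\eta h)\,v_2,\qquad y(\zeta)=x(\zeta)+\eta v_2 .
\]
Each of these configurations is within Euclidean distance $O(\eta)$ of $g$ or $\kappa g$. The real Gram matrix of $g$ has smallest eigenvalue at least $n/(128d)$. So for small $\eta$, all positions lie in the positive quadrant of the unit disc, all cross products have positive determinant, and (A1) holds with $\sigma=1/(256d)$.

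\emph{Step 2: the distances.} A \emph{$\kappa$-pair} consists of two networks. They have positions $x^*$ and $y^*$ at early times, and $x(\zeta_t)$ and $y(\zeta_t)$ at a late time $t$. Denote their distance matrices by $\md$ and $\md'$.

Between early times both distances vanish. Between late times the inner products in Eq.~\eqref{eq:complex} are real and positive, so the distances are Euclidean. They agree because $y(\zeta)$ is a translate of $x(\zeta)$. For the remaining pairs of times, observe that
\[
|\langle g+\mathrm i\eta v_1,x(\zeta)\rangle|=|\langle g+\mathrm i\eta v_1,y(\zeta)\rangle|=G\sqrt{1+(\zeta-\zeta^{-1})^2/4}=G|h| .
\]
For $s$ early and $t$ late it follows that
\begin{equation}\label{eq:branch}
\begin{aligned}
n\big[(\md'_{s,t})^2-\md_{s,t}^2\big]
&=\|y^*\|^2-\|x^*\|^2+2\eta(b_0+\eta h)+\eta^2-2\eta^2|h|\\
&=2\eta^2(h-|h|)=-4\eta^2\,\mathbf 1\{\zeta_t=-1\}.
\end{aligned}
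\end{equation}
In particular $\md=\md'$ if no $\zeta_t$ equals $-1$.

\emph{Step 3: the mirrors.} Let $\tau=(\kappa-1)^2G/n\asymp1$. Both $\mb$ and $\mb'$ have the form $\tau zz^\top+\me$ with $\|\me\|_{\max}=O(\eta)$. By Weyl's inequality their top eigenvalues are $\tau\|z\|^2+O(\eta T)$ and all others are $O(\eta T)$. Thus (A2) holds for small $\eta$ and $c_0$.

Let $f$ be a unit top eigenvector of $\mb'$. It is orthogonal to $\mathbf 1$, and $\langle z,f\rangle^2\ge\|z\|^2-O(\eta T)$. Choose its sign so that $\langle z,f\rangle\ge\|z\|/2$. From
\[
\lambda_1(\mb')f_t=\tau z_t\langle z,f\rangle+O(\eta\sqrt T)
\]
we see that $f_t$ has the sign of $z_t$ and $|f_t|\gtrsim T^{-1/2}$. Let $T_-$ be the number of late times with $\zeta_t=-1$. By Eq.~\eqref{eq:branch},
\[
\lambda_1(\mb)-\lambda_1(\mb')\ge f^\top(\mb-\mb')f=-\frac{4\eta^2}n\sum_{s\text{ early}}\ \sum_{t:\,\zeta_t=-1}f_sf_t\gtrsim\frac{\eta^2T_-}n .
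\]
A mirror with $r=1$ has norm $\sqrt{\lambda_1}$, and $\lambda_1\le T$. The mirror distance within the pair is therefore $\gtrsim\eta^2T_-/(nT)$.

Now let networks $1,2$ be a $2$-pair and networks $3,4$ a $5/2$-pair. Give all other networks the positions $3g$ at early times and $g$ at late times. The three groups have different values of $\tau$. For small $\eta$, comparing the norms of the mirrors shows that different groups are at mirror distance $\gtrsim1$. We now fix $\eta$.

\emph{Step 4: matching the laws.} At a late time only four rows in each network of a pair depend on $\zeta$, and they are affine in $\zeta$ and $\zeta^{-1}$. Each row enters $n-1$ edge probabilities. The probability $F(\zeta)$ of any given outcome of the two snapshots is therefore a Laurent polynomial with exponents in $[-k,k]$, where $k=8n$.

Take the nodes $\zeta^{(j)}=1+j\eta^2/(2kn)$, $0\le j\le2k$. Lagrange interpolation of $\zeta^kF(\zeta)$ gives, for every such Laurent polynomial,
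\[
F(-1)=\sum_{j=0}^{2k}a_jF(\zeta^{(j)}),\qquad
a_j=(-\zeta^{(j)})^k\prod_{j'\ne j}\frac{-1-\zeta^{(j')}}{\zeta^{(j)}-\zeta^{(j')}} .
\]
Here $|a_j|\le2^k(6kn/\eta^2)^{2k}\le n^{Cn}$, and taking $F=1$ shows that $\sum_ja_j=1$. Put $\pi_0=[(2k+1)\max_j|a_j|]^{-1}\ge n^{-Cn}$. Let $\mu_0$ be uniform on the nodes. Let $\mu_1$ give mass $\pi_0$ to $-1$ and mass $(2k+1)^{-1}-\pi_0a_j$ to $\zeta^{(j)}$. Then $\mu_1$ is a probability measure and $\int F\,d\mu_0=\int F\,d\mu_1$. So the data from a pair have the same law whether the $\zeta_t$ are drawn independently from $\mu_0$ or from $\mu_1$.

\emph{Step 5: conclusion.} Under the first prior, use $\mu_0$ for networks $1,2$ and, independently, $\mu_1$ for networks $3,4$. Under the second prior, exchange $\mu_0$ and $\mu_1$. The data have the same law under both.

The hypothesis $n\le c_0n_\star(c)$ gives $n\log n\le c_0\log(1/c)$, so $\pi_0\ge c^{1/4}$ for small $c_0$. If $T<32/\pi_0$, then $T\le c_0(nc)^{-4}\log m$ and part (a) applies. Otherwise, by Chernoff's bound, the pair using $\mu_1$ has $T_-\ge T\pi_0/4$ with probability at least $1-e^{-2}$. On that event its mirror distance is $\gtrsim\pi_0/n$, and hence exceeds $c$ for small $c_0$. Then Eq.~\eqref{eq:sep} holds. The first four networks are partitioned as $\{1,2\},\{3\},\{4\}$ under the first prior and as $\{1\},\{2\},\{3,4\}$ under the second, with the same $K$. The worst-case failure probability is therefore at least $1/2-e^{-2}>1/4$.\hfill$\square$

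\subsection{Proof of Theorem~\ref{thm:random}}

\textbf{Part (a).} A given cycle on $k$ distinct vertices is present at time $t$ with probability $\tr\ms_t^k$, for $3\le k\le d+2\le2d$. Next consider a given cycle on $2l$ distinct vertices whose edges alternate between times $s\ne t$. It is present with probability $\tr[(\mc_{s,t}\mc_{s,t}^\top)^l]$, for $1\le l\le d$. By Newton's identities the latter probabilities determine $\|\mc_{s,t}\|_*$.

It remains to see that the power sums of orders $3,\dots,d+2$ determine $d$ nonnegative numbers. We recall the classical argument. Suppose that $\{\lambda_k\}$ and $\{\lambda'_k\}$ have the same such sums, and put $F(x)=\#\{k:\lambda_k>x\}-\#\{k:\lambda_k'>x\}$. Then $\int_0^\infty F(x)x^2q(x)\,dx=0$ for every polynomial $q$ of degree less than $d$. The function $F$ is integer valued and compactly supported, with total variation at most $2d$. So it changes sign at most $d-1$ times. Choosing $q$ with the same sign changes gives $F=0$.

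\textbf{Part (b).} It suffices to take $n=2d-1$. We hide a sign along a cycle, a device reminiscent of \cite{cfi}. Let $\nu$ be uniform on $[1/2,3/4]\times[-\eta,\eta]^{d-1}$ with $\eta=1/(2\sqrt d)$. Inner products on this box lie in $[0,1]$. Monomials are linearly independent in $L^2(\nu)$, so there are polynomials $h_1,\dots,h_d$ with
\[
\int h_j(x)x^\alpha\,d\nu(x)=\mathbf 1\{\alpha=e_j\}\qquad\text{for all }|\alpha|\le n,
\]
where $e_j$ is the $j$th coordinate vector. For a small matrix $\me$, let $(X_1,X_2)$ have density $1+\sum_{j,k}\me_{jk}h_j(x)h_k(y)$ with respect to $\nu\otimes\nu$. Among the moments $\E[X_1^\alpha X_2^{\alpha'}]$ with $|\alpha|,|\alpha'|\le n$, only those with $|\alpha|=|\alpha'|=1$ depend on $\me$. They form the matrix $\mc_{1,2}=(5/8)^2e_1e_1^\top+\me$. Let $\me$ be supported on the $2d-1$ positions
\[
(1,2),\ (2,2),\ (2,3),\ (3,3),\ \dots,\ (d-1,d),\ (d,d),\ (d,1).
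\]

The law of the network is determined by the probabilities that given graphs $\Gamma_1,\Gamma_2$ are contained in the two snapshots. Such a probability is a polynomial in $\me$. Its degree is at most the number of vertices having degree one in both graphs. Since $n$ is odd, not every vertex has degree one in $\Gamma_1$, so this degree is at most $2d-2$.

Reflecting a coordinate $j\ge2$ at one time preserves $\nu$ and all inner products. The polynomial is therefore unchanged when row $j$ or column $j$ of $\me$ is negated. Consecutive positions in the list are the only two in such a row or column. Hence, in each monomial, all $2d-1$ exponents have the same parity. By the degree bound they are all even. So the law of the network does not depend on the sign of $\me_{d1}$.

Set $\me_{d1}=\pm\epsilon$ and all other listed entries equal to a small $\epsilon>0$. The nonzero entries of $\mc=\mc_{1,2}$ form a single cycle through all rows and columns. Each proper minor therefore has at most one nonzero term, and its modulus does not depend on the sign. In contrast, $|\det\mc|$ takes the two distinct positive values $\epsilon^{d-1}((5/8)^2\pm\epsilon)$. By the Cauchy--Binet formula, $\det(\mi+x^{-2}\mc\mc^\top)$ is strictly larger for one of the signs, for every $x>0$. Since
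\[
\|\mc\|_*=\frac1\pi\int_0^\infty\log\det(\mi+x^{-2}\mc\mc^\top)\,dx
\]
and the marginals agree, the two values of $\breve\md_{1,2}$ differ. So do the mirrors $\frac12\breve\md_{1,2}(1,-1)^\top$, even up to sign.

\textbf{Part (c).} A finite product of mixing sequences, together with the independent noise generating the edges, is ergodic. The frequencies over periods of the cycles in part (a) thus converge almost surely to their probabilities. These probabilities are a continuous injective function of the ordered eigenvalues of $\ms_s$, $\ms_t$ and $\mc_{s,t}\mc_{s,t}^\top$, all of which lie in $[0,1]$. By compactness, the eigenvalues that best fit the observed frequencies converge to the true ones. Substituting them in the formula for $\breve\md_{s,t}$ gives the estimator.\hfill$\square$

\end{document}
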